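\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{{\sf Reg}}
\newcommand{\Vol}{{\sf Vol}}
\newcommand{\conv}{{\sf conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual Search with a Single Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what happens in contextual search if the learner fixes one notion of size and bisects it in every round. By Hadwiger's theorem, the continuous, monotone, rigid valuations of convex sets are, up to an additive constant, the nonnegative combinations $\varphi=\sum_jc_jV_j$ of intrinsic volumes. For every such $\varphi$ and every dimension $d$, we determine the regret of bisecting $\varphi$ up to a factor independent of the horizon $T$. The rate depends only on which coefficients are nonzero. It is $\sqrt T$ for the surface area, $T^{1-1/d}$ for the mean width, $\log T$ for volume plus surface area, and $T^{1-2/d}\log^{2/d}T$ for the sum of all intrinsic volumes.

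The regret is bounded only for multiples of the volume. In that case we show that it is $2^{\Theta(d)}$, where the known bounds were $\Omega(d^2)$ and $2^{O(d\log d)}$. Thus no single valuation achieves the polynomial regret that Paes Leme and Schneider obtain by switching between intrinsic volumes.
\end{abstract}

\section{Introduction}

Binary search cuts an interval into two parts of equal length. In \emph{contextual search} the interval becomes a convex set of candidates for a hidden vector $v\in[0,1]^d$. An adversary picks the direction of each cut, and the learner picks its position and pays the distance from $v$ to the cutting hyperplane. The total payment is the regret.

What should replace length? Paes Leme and Schneider \cite{PS} use all of the intrinsic volumes $V_1,\dots,V_d$. In each round their algorithm inspects the set and the direction, selects one intrinsic volume, and bisects it. Its regret is $O(d^4)$ for every horizon. It is natural to wonder whether the selection step is needed. Perhaps one intrinsic volume would do, or a weighted sum in which the appropriate term dominates automatically.

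We answer this question for all weighted sums. Let $\varphi=\sum_{j\in J}c_jV_j$, where $\emptyset\ne J\subseteq\{1,\dots,d\}$ and $c_j>0$. Define
\begin{equation}\label{eq:params}
\begin{gathered}
a=\min J,\qquad \kappa=\frac{d-a+1}{2},\\
g=\text{the largest difference between consecutive elements of }J\cup\{d+1\}.
\end{gathered}
\end{equation}
Our results are the following.

\begin{enumerate}
\item The algorithm that always bisects $\varphi$ has worst-case regret
\[
\Theta\big(T^{1-1/g}\big)\quad\text{if }g>\kappa,
\qquad\qquad
\Theta\big(T^{1-1/\kappa}\log^{1/\kappa}T\big)\quad\text{if }g\le\kappa,
\]
with constants depending on $d$ and $\varphi$ (Theorem \ref{thm:main}). This is our main result. Table \ref{tab} lists some special cases.

\item In the only bounded case, that of the volume, the regret lies between $1.1^d$ and $1.45^d$ for large $d$. The same bounds hold for every learner that always leaves a fixed fraction of the volume on each side, however it chooses its cuts (Theorem \ref{thm:volume}). We do not determine the base of the exponential.
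\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Valuation & $J$ & Order of the regret\\
\hline
volume & $\{d\}$ & $1$\\
volume plus surface area & $\{d-1,d\}$ & $\log T$\\
surface area & $\{d-1\}$ & $\sqrt T$\\
$j$-th intrinsic volume & $\{j\}$ & $T^{1-1/(d-j+1)}$\\
mean width & $\{1\}$ & $T^{1-1/d}$\\
Wills functional $\sum_jV_j$ & $\{1,\dots,d\}$ & $T^{1-2/d}\log^{2/d}T$\\
\hline
\end{tabular}
\caption{The regret of bisecting a fixed valuation, for fixed $d\ge2$.}\label{tab}
\end{table}

Additivity is essential to these negative results. The proof in \cite{PS} shows that some cut reduces the potential $\sum_jj^2V_j^{1/j}$ on both sides by a constant times the width. The cut that equalizes this potential does at least as well. So there is a fixed monotone, rigid functional whose bisection has polynomial regret, but no such functional is a valuation.

\paragraph{Techniques from Integral Geometry}
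Bisecting a valuation need not reduce it by much, since both halves contain the section between them. The progress in a round is governed by the \emph{excess} of the set over this section. The Cone Lemma of \cite{PS} bounds the intrinsic volumes of a cone from below. We prove a companion estimate for the excess of a cone over its base, in terms of all the axes of the base. Minimizing this estimate over the axes leaves two extremal shapes. One is a flat pyramid whose dimension falls in a gap of $J$, and it gives the exponent $g$. The other has height $w$ and width $\sqrt w$, like a cap of the unit ball, and it gives $\kappa$. The second shape remains extremal when stretched along one axis, which accounts for the logarithm.

For the lower bounds, the adversary has to produce these shapes although it does not control where the cuts fall. We give a construction that works for every $\varphi$. It rests on the fact that neither half of a bisection can properly contain a translate of the other.

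\paragraph{Other Related Work}
The minimax regret of contextual search is now understood. For hidden vectors in the unit ball, Liu, Paes Leme and Schneider \cite{LPS} obtain $O(d\log d)$ by cutting a neighborhood of the knowledge set whose radius changes with the context. Cosson et al.\ \cite{CFG} obtain the optimal $O(\sqrt d)$ without maintaining a knowledge set. See \cite{Sak,GGL} for the same rate in online inverse optimization.

Much less is known about fixed bisection rules. Halving the width has regret $2^{\Theta(d)}$ \cite{CLP,PS}. For halving the volume, \cite[Section 2.1.1]{LPS} records the upper bound $2^{O(d\log d)}$ of \cite{PS} and a lower bound $\Omega(d^2)$, which comes from an example of Lobel, Paes Leme and Vladu \cite{LPV} for the centroid. Our lower bound for the volume borrows the use of cuts along thin directions from \cite{LPV}, and the use of exponentially many random contexts from \cite{CLP}. We know of no earlier regret bound for bisecting any other valuation, although \cite[Section 4.1]{PS} observes that the perimeter of a thin planar set may decrease only quadratically in its width.

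On the geometric side, lower bounds on the difference between two nested bodies in terms of their Hausdorff distance are known for the mean width \cite{Vit} and the surface area \cite{Ste}. Lemma \ref{lem:shadow} is a relative of the Gr\"unbaum inequality for projections of Stephen and Zhang \cite{SZ}.

\paragraph{Paper organization}
Section \ref{sec:prelim} defines the game and the algorithm. Section \ref{sec:two} previews the lower bounds in the plane, and Section \ref{sec:facts} collects the geometric facts we need. Section \ref{sec:main} proves the classification, Section \ref{sec:volume} treats the volume, and Section \ref{sec:loss} extends the classification to other losses.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contextual search}

Throughout, $d\ge2$ and $v\in[0,1]^d$ is hidden. In round $t$ the adversary presents a unit vector $u_t$, the \emph{context}. The learner guesses $p_t\in\R$ and is told on which side of $p_t$ the value $\ip{u_t}{v}$ lies. The loss is $\ell_t=|\ip{u_t}{v}-p_t|\le\sqrt d$. We write $\Reg_T$ for the supremum of $\sum_{t\le T}\ell_t$ over hidden vectors and adaptively chosen contexts.

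Against a deterministic learner, the adversary may choose the answers as the game proceeds and name $v$ at the end. Any point that is strictly consistent with all the answers will do.

\subsection{Notation and framework}

The \emph{knowledge set} $S_t$ is the closed set of points consistent with the first $t-1$ answers, so $S_1=[0,1]^d$. The hyperplane $\ip{u_t}{x}=p_t$ meets $S_t$ in the \emph{section} $K_t$. It divides $S_t$ into the \emph{kept half} $S_{t+1}$ and the \emph{discarded half} $D_t$, both of which contain $K_t$. To \emph{query} an affine function means to present its normalized gradient as the context. The \emph{threshold} is then the value of the function on the learner's hyperplane.

We study the following rule. Lemma \ref{lem:defined} shows that it is well defined.

\begin{algorithm}[h]
\caption{$\varphi$-Halving}
\begin{algorithmic}[1]
\STATE for $p\in\R$, let $S^-(p)=\{x\in S_t:\ip{u_t}{x}\le p\}$ and $S^+(p)=\{x\in S_t:\ip{u_t}{x}\ge p\}$
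\STATE guess the value $p_t$ for which $\varphi(S^-(p_t))=\varphi(S^+(p_t))$
\end{algorithmic}
\end{algorithm}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$ and $\varphi$. Logarithms are natural.

\section{Two dimensional case}\label{sec:two}

This section is an informal preview, and the proofs do not depend on it. In the plane, $V_1$ is half the perimeter and $V_2$ is the area. Consider a triangle with a base of length $L$ and height $w$, whose apex lies above a point at distance $r$ from one end of the base, where $w\le r\le L/2$. The triangle exceeds its base by $\Theta(w^2/r)$ in $V_1$ and by $\Theta(wL)$ in $V_2$.

Suppose that a cut separates the apex from the base and the adversary keeps the apex. The kept half has the same value of $\varphi$ as the discarded half, which contains the base. So $\varphi$ drops by at most the excess of the triangle over its base, while the loss is of order $w$.

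For $\varphi=V_1$, take $r$ and $L$ of constant order. The triangle then survives for $w^{-2}$ rounds, which gives regret $\sqrt T$. For $\varphi=V_1+V_2$, take $r=\sqrt w$. The relative progress $w^2/(rL)+w$ is $O(w)$ for every $L\ge\sqrt w$. By pivoting its cuts about the near end of the base, the adversary can reduce $L$ from $1$ to $\sqrt w$ while the height remains of order $w$. This takes $w^{-1}\log(1/w)$ rounds, which gives regret $\log T$.

\section{Interlude: Intrinsic Volumes}\label{sec:facts}

We refer to \cite{KR,Sch} for the following standard facts. For a nonempty compact convex set $A\subseteq\R^m$, the intrinsic volumes are defined by Steiner's formula
\begin{equation}\label{eq:steiner}
\Vol_m(A+RB)=\sum_{j=0}^m\omega_{m-j}V_j(A)R^{m-j},
\end{equation}
where $B$ is the unit ball and $\omega_i$ is the volume of the unit ball of $\R^i$. They do not depend on the ambient space. We have $V_0=1$, $V_j(A)=\Vol_j(A)$ if $\dim A=j$, and $V_j(A)=0$ if $\dim A<j$.

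Each $V_j$ is continuous, monotone, $j$-homogeneous and invariant under isometries. It is a \emph{valuation}: $V_j(A\cup A')+V_j(A\cap A')=V_j(A)+V_j(A')$ whenever $A\cup A'$ is convex. For $1\le j\le d$, monotonicity is strict when the larger set has interior in $\R^d$. For orthogonal products, $V_j(A\times A')=\sum_iV_i(A)V_{j-i}(A')$.

Kubota's formula says that $V_j(A)$ is a fixed multiple of the mean volume of the projection of $A\subseteq\R^d$ onto a uniformly random $j$-dimensional subspace. Equivalently, if $\Gamma$ is a $j\times d$ matrix of independent standard Gaussians, then
\begin{equation}\label{eq:kubota}
V_j(A)=C_j\,\E\,\Vol_j(\Gamma A)
\end{equation}
for a constant $C_j>0$.

Hadwiger \cite{Had} showed that the continuous, monotone valuations invariant under rigid motions are exactly the sums $\sum_{j=0}^dc_jV_j$ with $c_1,\dots,c_d\ge0$. The term $c_0V_0$ has no effect on a bisection. The functions $\varphi$ of the introduction therefore cover all nonconstant valuations of this kind.

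Finally, we use the following result of Paes Leme and Schneider.

\begin{lemma}[Cone Lemma \cite{PS}]\label{lem:cone}
Let $K$ be a compact convex subset of a hyperplane in $\R^d$, and let $q$ be at distance $w$ from that hyperplane. Then $V_{i+1}(\conv(K,q))\ge wV_i(K)/(i+1)$ for $0\le i<d$.
\end{lemma}

\section{Higher dimensions}\label{sec:main}

Fix $\varphi$, and let $J,a,g,\kappa$ be as in \eqref{eq:params}. The \emph{axes} of a $(d-1)$-dimensional compact convex set $K$ are the semi-axes $\sigma_1\ge\dots\ge\sigma_{d-1}$ of its smallest enclosing ellipsoid. By John's theorem, in suitable orthonormal coordinates,
\begin{equation}\label{eq:john}
\conv\{\pm\sigma_ie_i/d:\ i<d\}\ \subseteq\ K\ \subseteq\ \prod_{i<d}[-\sigma_i,\sigma_i]\times\{0\}.
\end{equation}
Our upper bounds rest on the following estimate.

\begin{lemma}[Excess Lemma]\label{lem:excess}
Let $K\subseteq\R^d$ have dimension $d-1$ and axes $\sigma_1\ge\dots\ge\sigma_{d-1}$. Let $q$ be at distance $w>0$ from the hyperplane of $K$. Then, for $1\le j\le d$,
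\[
V_j(\conv(K,q))-V_j(K)\ \gtrsim\ E_j:=w\prod_{i<j}\sigma_i\prod_{j\le i<d}\min\Big(1,\frac{w}{\sigma_i}\Big).
\]
\end{lemma}

We postpone its proof to Section \ref{sec:excess}. First we check that the algorithm makes sense. Write $\varphi_t=\varphi(S_t)$.

\begin{lemma}\label{lem:defined}
In every round of $\varphi$-Halving the guess exists and is unique, and both halves have interior. Moreover,
\begin{equation}\label{eq:progress}
\varphi_t-\varphi_{t+1}=\tfrac12\big(\varphi_t-\varphi(K_t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $S_t$ has interior. On the range of $\ip{u_t}{\cdot}$ over $S_t$, the function $\varphi(S^-(p))-\varphi(S^+(p))$ is continuous and strictly increasing. It is negative at the left endpoint and positive at the right, so it has a unique root, which is interior. The valuation property gives $2\varphi_{t+1}=\varphi_t+\varphi(K_t)$.
\end{proof}

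\subsection{Upper bounds}

Call a round \emph{$\gamma$-fair} if $V_k(D_t)\ge\gamma V_k(S_t)$ for all $1\le k\le d$. Fair rounds are cheap for any learner. The proof is a counting version of the argument in \cite[Section 7]{PS}, arranged so that the dependence on $\gamma$ is good enough for Section \ref{sec:volume}.

\begin{lemma}\label{lem:fair}
Let $0<\gamma\le1$ and $0<\eps\le\sqrt d$. For any learner, at most $\frac{3d^2}{\gamma}\log\frac{2d^2}{\gamma\eps}$ rounds are $\gamma$-fair and have loss at least $\eps$. The total loss in $\gamma$-fair rounds is $O\big(d^{5/2}\gamma^{-1}\log(2d/\gamma)\big)$.
\end{lemma}

\begin{proof}
In such a round, let $k\ge1$ be the least index with $V_k(K_t)\le\frac\gamma2V_k(S_t)$. It exists because $V_d(K_t)=0$. Then
\[
V_k(S_{t+1})=V_k(S_t)+V_k(K_t)-V_k(D_t)\le(1-\gamma/2)V_k(S_t).
\]
For $0\le i<k$ we have $V_i(K_t)\ge\frac\gamma2V_i(S_t)$. Since $S_t\supseteq\conv(K_t,v)$, the Cone Lemma gives $V_{i+1}(S_t)\ge\frac{\gamma\eps}{2d}V_i(S_t)$. Hence $V_k(S_t)\ge(\frac{\gamma\eps}{2d})^k$.

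The sequence $V_k(S_t)$ is nonincreasing and starts at $\binom dk\le d^k$. So each index $k$ occurs at most $1+\frac{2k}{\gamma}\log\frac{2d^2}{\gamma\eps}$ times. Summing over $k$ proves the first claim, and integrating over $\eps\in(0,\sqrt d]$ proves the second.
\end{proof}

Call a round of $\varphi$-Halving \emph{slow} if $\varphi(K_t)>\varphi_t/2$.

\begin{lemma}\label{lem:fast}
Every round that is not slow is $\gamma$-fair, where $\gamma=(1-(3/4)^{1/d})^d$.
\end{lemma}

\begin{proof}
Suppose the kept half occupies a fraction $\tau$ of the width of $S_t$ along $u_t$. Shrinking $S_t$ towards its extreme points in the directions $\pm u_t$ shows that $S_{t+1}$ contains a translate of $\tau S_t$, and that $D_t$ contains a translate of $(1-\tau)S_t$. By \eqref{eq:progress}, $\tau^d\varphi_t\le\varphi_{t+1}\le\frac34\varphi_t$. Hence $V_k(D_t)\ge(1-\tau)^dV_k(S_t)\ge\gamma V_k(S_t)$.
\end{proof}

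The next lemma bounds the progress in slow rounds. This is where $g$ and $\kappa$ arise.

\begin{lemma}\label{lem:slow}
Let $a<d$ and $\delta_t=(\varphi_t-\varphi_{t+1})/\varphi_t$. In every slow round, $\varphi_t\gtrsim\ell_t^a$ and
\[
\delta_t\gtrsim\ell_t^{\kappa}\quad\text{if }g\le\kappa,
\qquad\qquad
\delta_t\gtrsim\ell_t^{g}\,\varphi_t^{-1/(ad)}\quad\text{if }g>\kappa.
\]
\end{lemma}

\begin{proof}
We may assume $\ell_t>0$. Apply the Excess Lemma to $K_t$ and $q=v$. Divide $w=\ell_t$ and all the axes by $d^2$. This affects only constants, and afterwards all these numbers are less than $1$.

Put $M=\sigma_1\cdots\sigma_a$. By \eqref{eq:john}, $V_a(K_t)\gtrsim M$ and $V_j(K_t)\lesssim M$ for all $j\ge a$. Since the round is slow, $\varphi_t\asymp\varphi(K_t)\asymp M$. By \eqref{eq:progress} and the Excess Lemma,
\[
1\ \ge\ \delta_t\ \gtrsim\ \max_{j\in J}E_j/M.
\]
As $\sigma_a^a\le M$, it suffices to prove that $\sigma_a\gtrsim w$, and that this maximum is at least $w^\kappa$ when $g\le\kappa$ and at least $w^g\sigma_a^{-1/d}$ when $g>\kappa$.

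If $\sigma_a\le w$, then $E_a/M=w/\sigma_a\ge1$, and all the claims follow. So assume $\sigma_a>w$. Let $m-1$ be the number of axes exceeding $w$, so that $a<m\le d$. For $i<m$ write $\sigma_i=w^{s_i}$, where $0<s_1\le\dots\le s_{m-1}<1$. Let $s$ be the average of $s_{a+1},\dots,s_{m-1}$, or $s=s_a$ if $m=a+1$. In either case $s\ge s_a$.

For $a\le j\le m$ write $E_j/M=w^{h_j}$. Then
\[
h_a=2-2s_a+(m-a-1)(1-s).
\]
For $a<j\le m$, since the $s_i$ are nondecreasing,
\[
h_j=1+\sum_{a<i<j}s_i+\sum_{j\le i<m}(1-s_i)\ \le\ H_j(s):=1+(j-a-1)s+(m-j)(1-s).
\]
The function $H_j$ is affine, with
\[
H_j(0)=m+1-j,\qquad H_j(\tfrac12)=\tfrac{m-a+1}{2}\le\kappa,\qquad H_j(1)=j-a.
\]
Let $J'=J\cap(a,m]$. There are three cases.
\begin{itemize}
\item \emph{Case 1: $J'$ is empty.} Then $g\ge m+1-a$, so $h_a\le g-2s_a$.
\item \emph{Case 2: $J'$ is nonempty and $s\le\frac12$.} For $j=\max J'$ we have $H_j(0)\le g$, so $h_j\le g-2s(g-\kappa)$.
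\item \emph{Case 3: $J'$ is nonempty and $s>\frac12$.} For $j=\min J'$ we have $H_j(1)\le g$, so $h_j\le g-2(1-s)(g-\kappa)$.
\end{itemize}
If $g\le\kappa$, each case supplies $j\in J$ with $h_j\le\kappa$, as required.

If $g>\kappa$, then $g-\kappa\ge\frac12$, and $g\ge2$ because $\kappa\ge1$. In Cases 1 and 2 some exponent is at most $g-s_a$. In Case 3,
\[
h_j\le g-(1-s)\qquad\text{and}\qquad h_a\le g-2s_a+(d-1)(1-s).
\]
Averaging these with weights $\frac{d-1}{d}$ and $\frac1d$ gives $\min(h_a,h_j)\le g-2s_a/d$. So in all cases the maximum is at least $w^{g-s_a/d}=w^g\sigma_a^{-1/d}$.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $a<d$. If $g>\kappa$, then $\sum_{t\text{ slow}}\ell_t^g\lesssim1$. If $g\le\kappa$, then $\sum_{t\text{ slow},\ \ell_t\ge\eps}\ell_t^\kappa\lesssim\log(1/\eps)$ for $0<\eps\le\frac12$.
\end{lemma}

\begin{proof}
Consider any finite play. If $g>\kappa$, put $\eta=1/(ad)$. By Lemma \ref{lem:slow}, the sum is at most a constant times
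\[
\sum_t(\varphi_t-\varphi_{t+1})\varphi_t^{\eta-1}\le\int_0^{\varphi_1}x^{\eta-1}\,dx\lesssim1.
\]
If $g\le\kappa$, let $t^*$ be the last slow round with loss at least $\eps$. Then $\varphi_{t^*}\gtrsim\eps^a$, and the sum is at most a constant times $\sum_{t\le t^*}\delta_t\le1+\log(\varphi_1/\varphi_{t^*})\lesssim\log(1/\eps)$.
\end{proof}

\subsection{Lower bounds}

In this subsection $a<d$. Let $w$ be a small power of $1/4$ and let $r\in\{1,\sqrt w\}$. Let $2\le m\le d$ and $n=m-1$. We first show that the adversary can steer the algorithm to a flat $m$-dimensional pyramid, thickened by the small cube $Z=[0,w^g]^{d-m}$.

\begin{lemma}\label{lem:build}
Using $O(\log(1/w))$ coordinate contexts, followed by finitely many contexts in $\R^m\times\{0\}$, the adversary can make the knowledge set a translate of $P\times Z$. Here $P\subseteq\R^m$ is the simplex with base vertices
\[
0,\quad\rho e_1,\quad\rho re_2,\ \dots,\ \rho re_n
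\]
and apex $q=h\cdot(r,\dots,r,w)$, for some $\rho\in[2^{-m},1]$ and $h=\rho/(n+r)$.
\end{lemma}

\begin{proof}
By symmetry, a coordinate context cuts a box in the middle. So the adversary first obtains $[0,1]\times[0,r]^{n-1}\times[0,w]\times Z$. The factor $Z$ will not change, and we omit it. Rescale the first $m$ coordinates so that the box becomes $\{(x,y)\in[0,1]^n\times[0,1]\}$. We use two facts, both unaffected by the rescaling.
\begin{itemize}
\item[(i)] The discarded half never properly contains a translate of the kept half. This follows from strict monotonicity.
\item[(ii)] A fixed set with interior cannot stay inside the knowledge set for infinitely many rounds. Otherwise, with $v$ in its interior, the losses would be bounded away from zero, contrary to Lemmas \ref{lem:fair}, \ref{lem:fast} and \ref{lem:sums}.
\end{itemize}

\emph{Stage 0.} Query $\chi=\sum_ix_i+y$ repeatedly, keeping the lower side, until the threshold $b_0$ is at most $1$. This happens by (ii). The knowledge set is now $A_0=\{x\ge0,\ y\ge0,\ \chi\le b_0\}$. The last discarded half contains $\{x\ge0,\ y\ge0,\ b_0\le\chi\le1\}$. If $b_0<\frac12$, this set properly contains $A_0+b_0e_1$. Hence $b_0\ge\frac12$ by (i).

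\emph{Stage $i$, for $1\le i\le n$.} Put $\theta_1=r$ and $\theta_2=\dots=\theta_n=1$. The stage starts from
\[
A_{i-1}=A_0\cap\{x_l-\theta_ly\ge b_l\text{ for }1\le l<i\},
\]
where all $b_l\ge0$ and $\rho_{i-1}:=b_0-\sum_{1\le l<i}b_l>0$. Query $\psi=x_i-\theta_iy$ repeatedly, keeping the upper side, until the threshold $b_i$ is at least $0$. This happens by (ii), since $A_{i-1}\cap\{\psi\ge0\}$ has interior. The knowledge set is now $A_i$.

The last discarded half contains $A_{i-1}\cap\{0\le\psi\le b_i\}$. Since $\psi\le\rho_{i-1}$ on $A_{i-1}$, we also have
\[
A_i-b_ie_i\subseteq A_{i-1}\cap\{0\le\psi\le\rho_{i-1}-b_i\}.
\]
By (i), $b_i\le\rho_{i-1}/2$. Hence $\rho_i\ge\rho_{i-1}/2$.

Let $\rho=\rho_n$. After translation by $-(b_1,\dots,b_n,0)$, the final set is
\[
\Big\{x_i\ge\theta_iy\text{ for all }i,\quad y\ge0,\quad\sum_ix_i+y\le\rho\Big\}.
\]
Its vertices are $0,\rho e_1,\dots,\rho e_n$ and $h\cdot(\theta_1,\dots,\theta_n,1)$. Undoing the rescaling gives $P$.
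\end{proof}

A \emph{truncation} of $P$ is a simplex obtained by moving base vertices along their edges towards $q$, without reaching $q$. Its \emph{base} is the facet opposite to $q$. We count $P$ itself as a truncation. The next lemma is a converse of the Excess Lemma for these simplices.

\begin{lemma}\label{lem:flat}
Let $P'$ be a truncation with base $F$. Suppose that $P'\subseteq\{x_1\le2L\}$, where $L\ge r$. Then, for $1\le j\le m$,
\[
V_j(P')-V_j(F)\lesssim Lr^{n-1}w\,(w/r^2)^{m-j}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the first $n$ coordinates. The base of $P$ is $\{x\in\R^n:x\ge0,\ x_1+\sum_{i\ge2}x_i/r\le\rho\}$. It contains the $n$-dimensional ball of radius $hr/\sqrt n$ about $\Pi q$, and $q$ lies at height $hw$ above it. Thus every outer normal $\nu$ of $P$ at $q$ satisfies
\[
\|\Pi\nu\|\le\sqrt n\,(w/r)\|\nu\|.
\]
The same holds for $P'$, which has the same tangent cone at $q$.

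Let $R=r^2/w$ and $X=(P'+RB)\setminus(F+RB)\subseteq\R^m$. Take $x\in X$, and let $x'$ be the nearest point of $P'$. Then $x'\notin F$, so $x'$ is a convex combination of the vertices with positive weight on $q$. The vector $x-x'$ is an outer normal at $x'$, and therefore also at $q$. Its length is at most $R$, so $\|\Pi(x-x')\|\le\sqrt n\,r$. Since $\Pi P'\subseteq[0,2L]\times[0,r]^{n-1}$, we get $\Vol_n(\Pi X)\lesssim Lr^{n-1}$.

A point of $P'$ that moves in the direction $-e_m$ stays in the tangent cone at $q$. So it leaves $P'$ through $F$, and it does so within distance $w$. Hence $P'\subseteq F+[0,we_m]$, and every line parallel to $e_m$ meets $X$ in length at most $w$. It follows that $\Vol_m(X)\lesssim Lr^{n-1}w$.

By \eqref{eq:steiner}, $\Vol_m(X)=\sum_j\omega_{m-j}(V_j(P')-V_j(F))R^{m-j}$. Every term is nonnegative, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
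For small $w$ there is a play that consists of $O(\log(1/w))$ initial rounds followed by $N$ rounds of loss $\gtrsim w$, where
\begin{itemize}
\item[(a)] $N\gtrsim w^{-g}$, provided that $g\ge2$.
\end{itemize}
There is also such a play with
\begin{itemize}
\item[(b)] $N\gtrsim w^{-\kappa}\log(1/w)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both parts the adversary builds $P\times Z$ and continues with contexts in $\R^m\times\{0\}$. It stops at a set $P'\times Z$, where $P'$ has inradius $\gtrsim w$ in $\R^m$. It then places $v$ at the incenter of $P'$ and the center of $Z$. No cut meets the interior of $P'\times Z$, so every round after the initial coordinate contexts has loss $\gtrsim w$. It remains to make the play long.

(a) Choose $j^*\in J$ whose successor in $J\cup\{d+1\}$ is $j^*+g$. Take $m=j^*+g-1$ and $r=1$. Then $a\le j^*\le n$, so the base of $P$ shows that $\varphi(P)\gtrsim1$. The adversary presents $e_m$ repeatedly and keeps the upper side. The knowledge set is always $P'\times Z$, where $P'$ is the image of $P$ under a homothety with center $q$ and some ratio $\tau$.

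Every $j\in J$ satisfies $j\le j^*$ or $j>m$. In the first case Lemma \ref{lem:flat} with $L=1$ gives $V_j(P')-V_j(F)\lesssim w^{m-j+1}\le w^g$. In the second case both terms vanish. Also $\varphi(P'\times Z)-\varphi(P')\lesssim w^g$ by the product formula. The discarded half contains a copy of $F$, so
\[
\varphi_t-\varphi_{t+1}=\varphi_t-\varphi(D_t)\le\varphi(P'\times Z)-\varphi(F)\lesssim w^g.
\]
When $\tau\le\frac12$ we have $\varphi(P'\times Z)\le\varphi(P)/2+O(w^g)$. Thus $\gtrsim w^{-g}$ rounds end with $\tau>\frac12$. For these values of $\tau$, the simplex $P'$ contains a right circular cone of radius $\gtrsim1$ and height $\gtrsim w$, so its inradius is $\gtrsim w$.

(b) Take $m=d$ and $r=\sqrt w$. For $0<L\le1$, let $P_L$ be the truncation in which $\rho e_1$ is replaced by $f_L=q+L(\rho e_1-q)$, and let $F_L$ be its base. Let $W$ be the set of the other $d-1$ base vertices.

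Suppose the knowledge set is $P_L$. For $0<L'<L$, the hyperplane through $W$ and $f_{L'}$ divides it into $P_{L'}$ and $\conv(W,f_{L'},f_L)$. The first part has the smaller value of $\varphi$ as $L'\to0$ and the larger value as $L'\to L$. So for some $L'$ the values agree. The adversary presents the normal of this hyperplane. By uniqueness the algorithm cuts exactly along it, and the adversary keeps $P_{L'}$. The discarded half contains $F_L$.

Suppose $L\ge r$. Then $P_L\subseteq\{x_1\le2L\}$, and Lemma \ref{lem:flat} gives $\varphi(P_L)-\varphi(F_L)\lesssim Lr^d$. On the other hand, $P_L$ contains the simplex $\conv(0,f_L,\rho re_2,\dots,\rho re_a)$, and the first coordinate of $f_L$ is at least $\rho L$. Hence $\varphi(P_L)\gtrsim Lr^{a-1}$. In each such round, therefore,
\[
\frac{\varphi_t-\varphi_{t+1}}{\varphi_t}\lesssim r^{d-a+1}=w^\kappa.
\]
Now $\varphi(P_1)\gtrsim r^{a-1}$, while $\varphi(P_r)\lesssim r^a$ because $P_r$ has diameter $\lesssim r$. So $\gtrsim w^{-\kappa}\log(1/w)$ rounds end with $L\ge r$.

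Finally, $P_r$ has volume $r\Vol(P)\gtrsim r^{d-1}w$ and surface area $\lesssim r^{d-1}$. The inradius of a simplex is $d$ times the ratio of these quantities. So $P_r$, and with it every $P_L$ with $L\ge r$, has inradius $\gtrsim w$.
\end{proof}

We can now prove the classification.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and every $\varphi$, the regret of $\varphi$-Halving satisfies, for $T\ge2$,
\[
\Reg_T\asymp
\begin{cases}
T^{1-1/g}&\text{if }g>\kappa,\\
T^{1-1/\kappa}\log^{1/\kappa}T&\text{if }g\le\kappa.
\end{cases}
\]
In particular, it is bounded if and only if $\varphi$ is a multiple of the volume.
\end{theorem}

\begin{proof}
Since $\Reg_1\ge\frac12$, we may assume that $T$ is large. By Lemmas \ref{lem:fair} and \ref{lem:fast}, the rounds that are not slow cost $O(1)$ in total. If $a=d$, then $g=1>\kappa$ and no round is slow, so we are done.

Let $a<d$, so that $\kappa\ge1$. The upper bounds follow from Lemma \ref{lem:sums} and H\"older's inequality. In the case $g\le\kappa$ we take $\eps=1/T$, and the rounds with smaller loss cost at most $1$ in total.

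For the lower bounds, apply Lemma \ref{lem:lower}(a) with $w\asymp T^{-1/g}$ if $g>\kappa$, and Lemma \ref{lem:lower}(b) with $w\asymp(\log T/T)^{1/\kappa}$ if $g\le\kappa$. Choose the constants so that $N\ge T$. The first $T$ rounds then cost $\gtrsim(T-O(\log T))\,w$.
\end{proof}

\subsection{Proof of the Excess Lemma}\label{sec:excess}

The idea is to count the projections under which $K$ looks thinner than $w$. Under such a projection the tip of the cone is visible.

\begin{proof}[Proof of Lemma \ref{lem:excess}]
Use the coordinates of \eqref{eq:john}, so that $|q_d|=w$, and let $C=\conv(K,q)$. By \eqref{eq:kubota}, it suffices to show that $\E\,\Vol_j(\Gamma C\setminus\Gamma K)\gtrsim E_j$.

Condition on the first $j-1$ columns of $\Gamma$, and let $\nu\in\R^j$ be a unit vector orthogonal to them. The numbers $\xi_i=\ip{\nu}{\Gamma e_i}$ for $j\le i\le d$ are independent standard Gaussians. Consider the event
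\[
|\xi_i|\le\frac{w}{2d\sigma_i}\quad\text{for }j\le i<d,
\qquad\qquad
\Big|\sum_{i\ge j}q_i\xi_i\Big|\ge w.
\]
Given $\xi_j,\dots,\xi_{d-1}$, the last condition has probability at least $\Pr(|\xi_d|\ge1)$. So the event has probability $\gtrsim\prod_{j\le i<d}\min(1,w/\sigma_i)$.

On this event, $\Gamma K$ lies in the slab $|\ip{\nu}{\cdot}|\le w/2$. Let $Q\subseteq K$ be the convex hull of $0$ and the points $\sigma_ie_i/d$ with $i<j$. Then $\Gamma C$ contains the cone with base $\Gamma Q\subseteq\nu^\perp$ and apex $\Gamma q$, whose height is at least $w$. The part of this cone beyond half its height lies outside the slab. Hence
\[
\Vol_j(\Gamma C\setminus\Gamma K)\ge2^{-j}\,\frac wj\,\Vol_{j-1}(\Gamma Q),
\]
where $\Vol_0=1$. The last factor depends only on the first $j-1$ columns, and its expectation is a positive constant times $\prod_{i<j}\sigma_i$. Taking expectations completes the proof.
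\end{proof}

\section{Dividing the volume evenly}\label{sec:volume}

Theorem \ref{thm:main} leaves the volume as the only candidate, so we now study how its regret depends on $d$. Fix $\beta\in(0,\frac12]$. A learner is \emph{$\beta$-balanced} if in every round both halves have volume at least $\beta\Vol(S_t)$. Volume halving is $\frac12$-balanced, and cutting through the centroid is $\frac1e$-balanced by Gr\"unbaum's theorem \cite{Gru}. In this section all asymptotics are for $d\to\infty$ with $\beta$ fixed.

For the upper bound we show that balanced cuts are fair.

\begin{lemma}\label{lem:shadow}
Let $A\subseteq S$ be convex bodies in $\R^d$ with $\Vol(A)\ge\beta\Vol(S)$. Then $V_k(A)\ge e^{-d/e-o(d)}V_k(S)$, uniformly in $1\le k\le d$.
\end{lemma}

\begin{proof}
Assume $k<d$, as the other case is the hypothesis. Let $\Pi$ be the projection onto a $k$-dimensional subspace, and define $\tau\in(0,1]$ by $\Vol_k(\Pi A)=\tau^k\Vol_k(\Pi S)$. By Kubota's formula it suffices to bound $\tau^k$ from below.

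By the Brunn--Minkowski inequality, the function $x\mapsto\Vol_{d-k}(S\cap\Pi^{-1}x)^{1/(d-k)}$ is concave on $\Pi S$, and so is its symmetric decreasing rearrangement. Let $f:[0,1]\to\R_{\ge0}$ be the radial profile of the rearrangement, with the radius normalized to $1$. Among sets of a given volume, a centered ball carries the most mass of a symmetric decreasing function. Hence
\[
\beta\le\frac{\int_0^\tau f(t)^{d-k}t^{k-1}\,dt}{\int_0^1f(t)^{d-k}t^{k-1}\,dt}.
\]
Since $f$ is concave and nonnegative, $f(t)/(1-t)$ is nondecreasing. Replacing $f(t)$ by $1-t$ can therefore only increase the ratio. Thus $\beta\le\Pr(Y\le\tau)$, where $Y$ has density proportional to $t^{k-1}(1-t)^{d-k}$.

The variable $Y$ is distributed as the $k$-th smallest of $d$ independent uniform points of $[0,1]$. A union bound gives $\tau\ge\beta/d$. Also $Y$ has mean $k/(d+1)$ and variance at most $1/(4d)$, so Chebyshev's inequality gives $k\le\tau d+O(\sqrt d)$. Since $\tau^\tau\ge e^{-1/e}$, we conclude that $\tau^k\ge e^{-d/e}(\beta/d)^{O(\sqrt d)}$.
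\end{proof}

For the lower bound we split the coordinates into $k$ long ones and $m$ thin ones. By cutting in the thin directions, the adversary moves almost all the volume to a small region of the long directions. A balanced learner must then cut near this region, far from $v$, and it learns very little. The adversary repeats this with exponentially many regions.

Let $k=\lfloor5d/16\rfloor$ and $m=d-k$, so that $m/k\ge2.2$ and $m/k\to2.2$. Let $Q=[-1,1]^k$. Given sign vectors $z_i\in\{\pm1\}^k$, put $A_i(x)=\ip{z_i}{x}/k$, and let $\nu_i$ be the probability measure on $Q$ with density proportional to $e^{2kA_i(x)}$. Under $\nu_i$, the coordinates of $x$ multiplied by those of $z_i$ are independent. Each has mean $\mu=\coth2-\frac12=0.5373\ldots$ and second moment $1-\mu<0.463$. Set $s=0.535$.

\begin{lemma}\label{lem:code}
For large $k$ there are $N=\lceil e^{0.309k}\rceil$ sign vectors such that, for every $i$, the set
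\[
G_i=\{x\in Q:\ |A_i(x)-\mu|\le k^{-1/3},\ \ |A_j(x)|\le s\text{ for all }j\ne i\}
\]
satisfies $\nu_i(G_i)\ge\frac12$.
\end{lemma}

\begin{proof}
Draw $2N$ independent uniform sign vectors. By Chebyshev's inequality, a sample $x$ from $\nu_i$ satisfies $|A_i(x)-\mu|\le k^{-1/3}$ and $\|x\|^2\le0.463k$ with probability $1-o(1)$. For such an $x$ and $j\ne i$, Hoeffding's inequality over $z_j$ gives
\[
\Pr(|A_j(x)|>s)\le2e^{-ks^2/0.926}\le2e^{-0.30909k}.
\]
By a union bound, $\E\,\nu_i(G_i)=1-o(1)$. So for some draw at least $N$ indices have $\nu_i(G_i)\ge\frac12$. Keep $N$ of them. Deleting the others only enlarges the sets $G_i$.
\end{proof}

\begin{theorem}\label{thm:volume}
Fix $\beta\in(0,\frac12]$. For all sufficiently large $d$, every $\beta$-balanced learner satisfies
\[
1.1^d\le\sup_T\Reg_T\le1.45^d.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:shadow}, every round is $\gamma$-fair with $\gamma=e^{-d/e-o(d)}$. Since $e^{1/e}<1.45$, the upper bound follows from Lemma \ref{lem:fair}.

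For the lower bound, stretch and shift the first $k$ coordinates so that $S_1=Q\times[0,1]^m$. Write points as $(x,y)$ and let $v=(0,0)$. The adversary plays one phase for each vector of Lemma \ref{lem:code}. Let $Q_i=\{x\in Q:|A_j(x)|\le s\text{ for all }j<i\}$, and note that $G_i\subseteq Q_i$. We maintain the invariant that, before phase $i$, the knowledge set contains
\[
\{(x,y):\ x\in Q_i,\ \ y\ge0,\ \ \|y\|_1\le\eps_i\}
\]
for some $\eps_i\in(0,1]$. This holds initially with $\eps_1=1$.

Fix $i$, and put $\eps=\eps_i/2$ and $\psi(x,y)=\sum_ly_l/\eps-A_i(x)$. For $W\subseteq Q$, let
\[
C(p,W)=\{(x,y):\ x\in W,\ \ y\ge0,\ \ \psi(x,y)\le p\}.
\]

\emph{Step 1: two volume estimates.} Let $\Lambda(u)=\frac mk\log u-2u$ for $u>0$, and $\Lambda(u)=-\infty$ otherwise. Then
\[
\Vol\,C(p,W)=\frac{\eps^m}{m!}\int_W(p+A_i(x))_+^m\,dx
=c\,e^{2kp}\int_We^{k\Lambda(p+A_i(x))}\,d\nu_i(x),
\]
where $c$ does not depend on $p$ or $W$. The maximum of $\Lambda$ is at $m/(2k)\to1.1$, and $\max\Lambda-\Lambda(0.55+\mu)<0.001$ for large $d$. Also $\Lambda'>0.01$ on $(0,1.09]$. By Lemma \ref{lem:code}, uniformly in $p\in[0.54,0.55]$,
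\begin{align}
\frac{\Vol\,C(0.54,Q)}{\Vol\,C(0.55,G_i)}&\le2e^{k(-0.02+0.001+o(1))}<\beta,\label{eq:first}\\
\frac{\Vol\,C(p,Q\cap\{A_i\le s\})}{\Vol\,C(p,G_i)}&\le2e^{k(\Lambda(p+s)-\Lambda(p+\mu)+o(1))}<\beta.\label{eq:second}
\end{align}
In the second line we used $p+s<p+\mu<1.09$.

\emph{Step 2: moving the volume.} The adversary queries $\psi$ until the threshold $p$ is at most $0.55$. Since $\psi(v)=0$, every earlier round keeps the lower side. By the invariant and the bound $1.55\eps\le\eps_i$, the knowledge set contains $C(0.55,Q_i)$ at the start of each of these rounds. Each round multiplies the volume by at most $1-\beta$, so the step ends.

By \eqref{eq:first} and balance, the final threshold satisfies $p>0.54$. The lower side is kept again, and the knowledge set now lies between $C(p,Q_i)$ and $C(p,Q)$.

\emph{Step 3: collecting the loss.} The adversary queries $A_i$. By \eqref{eq:second} and balance, the threshold exceeds $s$. In the original coordinates the loss is at least $s\sqrt k/2\ge1$. The new knowledge set contains $C(p,Q_{i+1})$. On $Q_{i+1}$ we have $p+A_i(x)\ge0.005$, so the invariant holds with $\eps_{i+1}=0.005\,\eps$.

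The total loss is at least $N\ge e^{0.309k}$. Since $0.309\cdot\frac5{16}>0.096>\log1.1$, this exceeds $1.1^d$ for large $d$.
\end{proof}

The hidden vector in this proof is fixed in advance. The lower bound therefore also holds, with probability one, for randomized balanced learners.

\section{General loss functions}\label{sec:loss}

The guesses of $\varphi$-Halving do not depend on the loss function, so our estimates apply to other losses too. We record the consequences for the number of $\eps$-mistakes, studied in \cite{LPV}, and for the power losses considered in \cite{PS}.

\begin{corollary}
Let $\varphi$ not be a multiple of the volume. As $\eps\to0$, the largest possible number of rounds of $\varphi$-Halving with $\ell_t>\eps$ has order
\[
\eps^{-g}\quad\text{if }g>\kappa,
\qquad\qquad
\eps^{-\kappa}\log(1/\eps)\quad\text{if }g\le\kappa.
\]
For $\alpha>0$, the sum $\sum_t\ell_t^\alpha$ is bounded over all plays if and only if $\alpha\ge g$ in the first case, and if and only if $\alpha>\kappa$ in the second.
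\end{corollary}

\begin{proof}
By Lemmas \ref{lem:fair} and \ref{lem:fast}, only $O(\log(1/\eps))$ rounds that are not slow have loss above $\eps$. Lemma \ref{lem:sums} bounds the number of slow ones, and Lemma \ref{lem:lower} with $w$ a sufficiently large multiple of $\eps$ gives the matching lower bounds.

Summing over dyadic ranges of the loss shows that the rounds that are not slow contribute $O(1)$ to $\sum_t\ell_t^\alpha$ for every $\alpha>0$. The same summation handles the slow rounds when $g\le\kappa<\alpha$, and Lemma \ref{lem:sums} handles them directly when $\kappa<g\le\alpha$. In the remaining cases, $\eps^\alpha$ times the number of $\eps$-mistakes is unbounded as $\eps\to0$.
\end{proof}

\end{document}
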